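# Word-of-mouth learning from neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive generations of Bayesian agents choose between two alternatives. Each sees the choices of a few predecessors and a conditionally independent private signal, which may be bounded but has informativeness at least $\delta>0$. The first generation's choices are conditionally independent and uniformly better than uninformed ones. If each agent sees what each of her neighbors chose last period, then on every infinite, connected, locally finite, undirected network, and in every equilibrium, the probability of a mistake at date $t$ is $O(t^{-\delta/8})$. For $\delta\le 1/2$ the exponent is best possible up to a constant factor. If each agent instead samples $N\ge2$ predecessors at random, mistakes vanish provided that chains of contacts rarely skip long stretches of history and that the influence of early agents dies out uniformly. For conditionally independent initial choices, these results answer the question about learning from neighbors posed by Banerjee and Fudenberg (2004) and prove their conjecture about parallel sequences of decision makers.

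*JEL classification:* C72; D83; D85

*Keywords:* Social learning; Word-of-mouth; Networks; Herding; Bounded signals

## 1. Introduction

This paper asks whether rational word-of-mouth learning finds the better of two alternatives when people hear only from those who are close to them.

Think of a family that has moved to a new street and must pick one of two heating systems. They look at what the houses on either side installed, read one review, and decide. Their neighbors did the same a few years earlier, and may both have looked at the same house. Two matching boilers might therefore represent two opinions or only one. An entire district could be repeating a single bad decision, and hardly anyone in it would meet a reason for doubt.

Can such a mistake last forever? Does the answer depend on the shape of the network?

Banerjee and Fudenberg (2004) show that a continuum of agents who each sample two or more others learns the truth, even from bounded signals, if payoffs determine initial popularity and a signal can overturn the prior. Their samples are drawn from the whole population, so as long as both choices are in use, many agents see both. On a network choices cluster, and almost every sample can be unanimous while mistakes remain common. They leave learning from neighbors as an open problem. They also conjecture that most agents eventually choose correctly when each generation has a large finite number of members and samples twice from the generation before.

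We keep their two choices, two payoff states, and Bayesian agents who act once. Throughout, private signals are conditionally independent, and their distributions in the two states are at total variation distance at least $\delta>0$. The choices of the first generation are conditionally independent and beat the prior by a fixed margin.

Our first result allows each agent her own sampling distribution. Start from an agent, and pass to a random contact, to that contact's contact, and so on. Suppose that this chain rarely skips a long stretch of history, and that its chance of meeting a given early agent tends uniformly to zero. Then with samples of two or more, mistakes vanish in every equilibrium (Theorem 1). This covers anonymous sampling from neighbors on all large connected undirected networks of bounded degree. The inequality behind the theorem also proves the conjecture.

Our second result concerns agents who see what each of their neighbors chose. Here no uniform bound on degrees is needed. On every infinite, connected, locally finite, undirected network, the probability of a mistake at date $t$ is at most $Ct^{-\delta/8}$, where $C$ depends on neither the network nor the equilibrium (Theorem 3). With bounded signals and a fallible first generation, such a network therefore learns if and only if it is infinite. For $\delta\le1/2$, an example with an unequally informed first generation shows that the exponent cannot be raised above $5\delta$ (Theorem 4).

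Both results come from counting disagreements. An agent whose contacts disagree does better than they do on average, so a society can sustain only a finite total amount of disagreement. Persistent mistakes would require an infinite amount. On a network, for example, date-$t$ agents who are more than $2t$ links apart err independently. If mistakes are common, then nearby agents along the path between them must disagree with average probability of order at least $1/t$, and the sum of $1/t$ diverges.

## 2. The model

There are two choices, $a$ and $b$, and the state $\theta\in\{a,b\}$ names the better one. State $a$ has prior probability $q\in(0,1)$. The payoff advantage of choice $a$ is $\overline\Delta>0$ in state $a$ and $\underline\Delta<0$ in state $b$. An agent's expected loss is then proportional to her probability of a mistake under the prior with odds $q\overline\Delta:(1-q)|\underline\Delta|$. We compute all probabilities under this second prior, and write $w\in(0,1/2]$ for the probability of its less likely state.

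There are countably many agents. Agent $i$ has a date $d(i)\in\{0,1,\dots\}$ and makes one choice $\sigma(i)$. Agents of date 0 are called *founders*, and the distribution of their choices is exogenous. Every other agent observes the choices of some *contacts* of earlier dates, receives a private signal, and chooses. Write

$$e(i)=\Pr(\sigma(i)\ne\theta),\qquad \varepsilon(T)=\sup\{e(i):d(i)\ge T\}.$$

A *network* is a connected undirected graph with at least two sites, in which each site has finitely many neighbors. A site may have a loop, in which case it is one of its own neighbors. A society on a network has one agent $(v,t)$ at each site $v$ and date $t$.

We consider two observation structures.

* **Random sampling.** Agent $i$ makes $N\ge2$ independent draws from a distribution $P(i,\cdot)$ over agents of earlier dates. The draws are independent of the state and of all other agents' draws and signals. She sees how many of her draws chose $a$. She may or may not also see who chose what.
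* **Observed neighbors.** On a network, agent $(v,t)$ sees $\sigma(u,t-1)$ for each neighbor $u$ of $v$, and knows which neighbor made which choice.

The next two assumptions are maintained throughout, for fixed $\delta\in(0,1]$ and $\beta\in(0,1)$.

**Assumption 1.** Given the state and her observation, each agent's signal is a fresh independent draw, from a distribution that may depend on the agent and on the observation. For every agent and observation, the distributions in the two states are at total variation distance at least $\delta$.

**Assumption 2.** The founders' choices are independent given the state, and $e(i)\le(1-\beta)w$ for every founder $i$.

When the signal distribution depends only on the state and the composition of a sample of size $N$, Assumption 1 is Banerjee and Fudenberg's condition that signals convey some information. Assumption 2 holds, for instance, if founders act on conditionally i.i.d. signals that can overturn the prior. It excludes aggregate uncertainty about initial popularity.

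Each agent knows the structure of the society and her own place in it. In an *equilibrium*, every agent other than a founder minimizes her probability of a mistake, given the strategies of earlier agents. Ties may be broken in any way, including by private randomization. Equilibria exist by induction on dates.

Once an equilibrium is fixed, $\sigma(i)$ can be written as a function of $\theta$, the choices of $i$'s contacts, and a variable $\xi_i$. This variable consists of her list of contacts and a uniform random number that accounts for her signal and her randomization. The $\xi_i$ are independent of each other and of $\theta$.

## 3. Random sampling

### 3.1. Preliminaries

The first two lemmas hold under both observation structures.

**Lemma 1.** *Suppose agent $i$ can produce a pair of choices $(A,A')$ from her observation and an independent randomization. Then*

$$e(i)\le \tfrac12\big[\Pr(A\ne\theta)+\Pr(A'\ne\theta)\big]-\tfrac{\delta}{4}\Pr(A\ne A').$$

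**Proof.** Fix her observation, and let $F_a,F_b$ be the signal distributions. Take a set $S$ of signals with $F_a(S)-F_b(S)\ge\delta$, and put $\mu=(F_a(S)+F_b(S))/2$. If she chooses $a$ with probability $\frac12+\frac12(\mathbf 1_S-\mu)$, she is right with probability at least $\frac12+\frac\delta4$ in each state. Let her use this test when $A\ne A'$, and choose $A$ otherwise. When $A\ne A'$, exactly one of the two is wrong, so this rule satisfies the stated bound. Her optimal rule does at least as well. □

Taking $A=A'$ shows that an agent does at least as well as she would by copying a contact.

Let $\psi(x,y)=x(1-y)+y(1-x)$. This is the probability that two independent choices disagree when they are wrong with probabilities $x$ and $y$. It is 1-Lipschitz in each argument, and

$$\psi(x,y)\ge\kappa(x+y)\quad\text{whenever } x,y\le 1-\kappa. \tag{3.1}$$

**Lemma 2.** (a) *Every agent has $e(i)\le(1-\beta)w$, and so errs with probability at most $1-\beta$ in each state.*

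(b) *If $e(i),e(j)\le(1-\kappa)w$, and $\sigma(i),\sigma(j)$ are independent given $\theta$, then $\Pr(\sigma(i)\ne\sigma(j))\ge\kappa\,(e(i)+e(j))$.*

**Proof.** The bound on $e(i)$ follows by induction on dates, since an agent can copy a contact. Each state has probability at least $w$, so the error probability in either state is at most $e(i)/w$. For (b), apply (3.1) in each state and average. □

Under random sampling, let $D(i)$ be the probability that two independent draws from $P(i,\cdot)$ made different choices. An agent can pick two entries of her sample at random even if she sees only its composition. Lemma 1 therefore gives

$$e(i)\le\sum_jP(i,j)e(j)-\tfrac\delta4D(i). \tag{3.2}$$

### 3.2. The main convergence result

A *lineage* from $i$ is a Markov chain $X_0=i,X_1,\dots$ with transition probabilities $P$, which ends on reaching a founder. It is a device of the analysis, drawn independently of $\theta$ and of all the $\xi_j$. Let $g(i,j)$ be the probability that a lineage from $i$ visits $j$. This is the weight that $j$'s opinion would carry in $i$'s if everyone simply averaged with weights $P$. For $s\le t<T$ define

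$$\alpha(s,t)=\sup_{d(i)>t}\Pr(\text{a lineage from $i$ contains no agent dated in }[s,t]),$$

$$G(t,T)=\sup\{g(i,j):d(j)\le t,\ d(i)\ge T\}.$$

**Definition.** *Transmission is gradual* if, for each $s$, $\alpha(s,t)\to0$ as $t\to\infty$. *Influence vanishes* if, for each $t$, $G(t,T)\to0$ as $T\to\infty$.

If agents sample only from the preceding generation, then $\alpha=0$ and the first condition is automatic.

**Theorem 1.** *Under random sampling, every equilibrium satisfies*

$$\varepsilon(T)\le(1-c)\,\varepsilon(s)+\alpha(s,t)+N^{2t+1}G(t,T),\qquad c=\frac{\beta\delta}{20N}, \tag{3.3}$$

*for all $s\le t<T$. Consequently, if transmission is gradual and influence vanishes, then $\varepsilon(T)\to0$ in every equilibrium.*

The proof follows two lineages from the same agent to the point where they part for good. If little was learned along the way, the two agents just beyond that point almost always agree. But their choices come from nearly independent sources, so they can agree only by being right.

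**Proof.** Fix $i$ with $d(i)\ge T$, and put $\varepsilon=\varepsilon(s)$ and $\omega=N^{2t+1}G(t,T)$. We may assume $\varepsilon>0$. Let $X$ and $X'$ be independent lineages from $i$. Stop each at its first agent of date at most $t$, and call these terminal agents $Z=X_\tau$ and $Z'$. Define

$$\Gamma=\varepsilon+\Pr(d(Z)<s)-e(i),\qquad \mathcal D=\sum_{d(j)>t}g(i,j)D(j).$$

Since $\Pr(d(Z)<s)\le\alpha(s,t)$, inequality (3.3) will follow once we show that $\Gamma\ge c\varepsilon-\omega$.

*Step 1: Disagreement is bounded by improvement.* For $k\le\tau$ let

$$M_k=\varepsilon+\Pr(d(Z)<s\mid X_0,\dots,X_k)-e(X_k).$$

This is nonnegative. Indeed, either $d(X_k)\ge s$ and so $e(X_k)\le\varepsilon$, or the conditional probability equals one. By (3.2), $M$ is a supermartingale whose expected decrease at step $k<\tau$ is at least $\frac\delta4D(X_k)$. Since $M_0=\Gamma$ and $\tau\le d(i)$,

$$0\le \mathcal D\le4\Gamma/\delta. \tag{3.4}$$

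If $e(X_k)\le\varepsilon/2$, then $M_k\ge\varepsilon/2$. By the maximal inequality for nonnegative supermartingales, this happens for some $k$ with probability at most $2\Gamma/\varepsilon$. Hence

$$\mathbb E\min_{k\le\tau}e(X_k)\ge\varepsilon/2-\Gamma. \tag{3.5}$$

*Step 2: The terminal choices are nearly independent.* Let $\mathcal A(j)$ consist of $j$, her actual contacts, their actual contacts, and so on. The choice $\sigma(j)$ is determined by $\theta$ and the $\xi_k$ with $k\in\mathcal A(j)$. Let $\xi'$ be an independent copy of $\xi$, with corresponding sets $\mathcal A'(j)$, and put

$$\omega(j,j')=\Pr(\mathcal A(j)\cap\mathcal A'(j')\ne\varnothing).$$

Given $\theta$, the law of $(\sigma(j),\sigma(j'))$ is within total variation distance $\omega(j,j')$ of the product of its marginals. To see this, form $\xi''$ by using $\xi$ on $\mathcal A(j)$ and $\xi'$ elsewhere. The event $\{\mathcal A(j)=S\}$ depends only on $(\xi_k)_{k\in S}$, so $\xi''$ has the same law as $\xi$. Under $\xi''$, agent $j$ chooses as she does under $\xi$. Whenever the two sets are disjoint, agent $j'$ chooses as she does under $\xi'$.

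Now suppose $d(j)\le t$. Then $|\mathcal A(j)|\le N^{t+1}$. A path $j=j_0,\dots,j_\ell=k$ with decreasing dates has $\ell\le t$, and it is a chain of actual contacts with probability at most $N^\ell\prod_rP(j_r,j_{r+1})$. Summing over paths gives $\Pr(k\in\mathcal A(j))\le N^tg(j,k)$.

By the Markov property, $p_k=\Pr(k\in\mathcal A(Z))$ is therefore at most $N^tg(i,k)$ if $d(k)\le t$, and it is zero otherwise. Also $\sum_kp_k\le N^{t+1}$. Thus

$$\mathbb E\,\omega(Z,Z')\le\sum_kp_k^2\le\omega. \tag{3.6}$$

Since $\omega(j,j)=1$, the event $H=\{Z\ne Z'\}$ has probability at least $1-\omega$.

*Step 3: The last meeting.* On $H$, take the agent of earliest date who belongs to both stopped lineages. Her date exceeds $t$. Let $Y$ and $Y'$ be the agents who come next in $X$ and $X'$. The segments from $Y$ to $Z$ and from $Y'$ to $Z'$ are disjoint.

Both lineages visit a given agent $j$ with probability $g(i,j)^2$, and their next steps are then independent draws from $P(j,\cdot)$. A union bound over $j$ gives

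$$\Pr(H,\ \sigma(Y)\ne\sigma(Y'))\le\sum_{d(j)>t}g(i,j)^2D(j)\le\mathcal D. \tag{3.7}$$

*Step 4: Relayed choices.* Agents need not copy a unanimous sample, so we keep track of how they respond to one. For $z\in\{a,b\}$, let $\phi_j(z)$ be the choice that $j$ would make, with the actual $\theta$ and $\xi_j$, if all her contacts had chosen $z$.

On $H$, start with $\sigma(Z)$ and apply in turn the maps $\phi_j$ for $j=X_{\tau-1},X_{\tau-2},\dots,Y$. Call the result $A$. If $Y=Z$, set $A=\sigma(Z)$. Define $A'$ in the same way from $X'$.

We have $A=\sigma(Y)$ unless, for some $k<\tau$, an actual contact of $X_k$ disagrees with $X_{k+1}$. Given that $X$ visits $j$, each actual contact of $j$ disagrees with the next member of $X$ with probability $D(j)$. Therefore

$$\Pr(H,\ A\ne\sigma(Y))\le N\mathcal D, \tag{3.8}$$

and likewise for $A'$. Together with (3.7), this yields

$$\Pr(H,\ A\ne A')\le(2N+1)\mathcal D. \tag{3.9}$$

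*Step 5: The relayed choices must sometimes disagree.* Condition on $\theta$ and on lineages $X,X'$ for which $H$ holds. Let $x,x',y,y'$ be the conditional error probabilities of $A,A',\sigma(Y),\sigma(Y')$.

The maps applied along the two segments use the variables $\xi_j$ of disjoint sets of agents, all dated after $t$. They are thus independent of each other and of $(\sigma(Z),\sigma(Z'))$. By Step 2, the conditional probability that $A\ne A'$ is at least $\psi(x,x')-\omega(Z,Z')$.

By (3.8), $\mathbb E[\,|x-y|\,\mathbf 1_H]\le N\mathcal D$, and likewise for $x'$ and $y'$. The lineages are independent of all choices, so $y$ is just the error probability of agent $Y$ in state $\theta$. Hence $y,y'\le1-\beta$ by Lemma 2. Moreover, (3.5) and the bound $e\le1/2$ give

$$\mathbb E[y\mathbf 1_H]=\mathbb E[e(Y)\mathbf 1_H]\ge\varepsilon/2-\Gamma-\omega/2,$$

and the same holds for $y'$. Using (3.1), (3.6), and the Lipschitz property of $\psi$, we obtain

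$$\Pr(H,\ A\ne A')\ge\beta(\varepsilon-2\Gamma-\omega)-2N\mathcal D-\omega.$$

Comparing this with (3.9), and using (3.4) and $N\ge2$,

$$\beta\varepsilon\le(4N+1)\mathcal D+2\Gamma+2\omega\le\frac{20N}{\delta}\,\Gamma+2\omega.$$

So $\Gamma\ge c\varepsilon-\omega$, which proves (3.3).

Finally, $\varepsilon(T)$ decreases to a limit $\varepsilon^*$. Under the two conditions, let $T$, then $t$, and then $s$ tend to infinity in (3.3). This gives $\varepsilon^*\le(1-c)\varepsilon^*$, so $\varepsilon^*=0$. □

### 3.3. Networks and parallel sequences

Say that sampling on a network is *local* if agent $(v,t)$ makes each draw as follows. She picks a uniformly random neighbor $u$ and, independently, a lag $\ell\ge1$ with probability $\gamma(1-\gamma)^{\ell-1}$. She then contacts agent $(u,\max\{t-\ell,0\})$. Here $\gamma\in(0,1]$, and the lags reproduce the age distribution of a population with replacement rate $\gamma$.

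We need a crude form of a standard random walk estimate.

**Lemma 3.** *On a network with $n\le\infty$ sites and degrees at most $K$, simple random walk from any site is at any given site after $k\ge1$ steps with probability at most $K\big(1/r+r\sqrt{K/k}\big)$, for every positive integer $r\le n/(K+1)$.*

**Proof.** See Appendix A. □

**Corollary 1.** *For each $\eta>0$ there are $T$ and $n_0$, depending only on $\eta,K,N,\gamma,\beta,\delta$, with the following property. Under local sampling on any finite or infinite network with at least $n_0$ sites and degrees at most $K$, every equilibrium has $\varepsilon(T)\le\eta$.*

**Proof.** A lineage visits each earlier positive date independently with probability $\gamma$, so $\alpha(s,t)\le(1-\gamma)^{t-s+1}$. Its sites form a simple random walk that is independent of its dates. The number of steps it takes to pass from a date at least $T$ to a date at most $t$ stochastically dominates a binomial variable with parameters $T-t-1$ and $\gamma$. By Lemma 3, for fixed $t$, $G(t,T)$ is uniformly small once $T$ and $n$ are large.

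Given $s$, we can therefore choose $t$, and then $T$ and a lower bound on $n$, so that (3.3) gives $\varepsilon(T)\le(1-c)\varepsilon(s)+c\eta/2$. Repeat this $k$ times, where $(1-c)^k\le\eta/2$. □

The next result is the conjecture in Section 5 of Banerjee and Fudenberg (2004), who state it for $N=2$.

**Corollary 2.** *Suppose each generation has $m$ agents, who make $N\ge2$ independent uniform draws from the preceding generation. In every equilibrium,*

$$\varepsilon(t)\le2m^{-c/(4\log N)}\quad\text{for all } t\ge\frac{\log m}{4\log N}.$$

**Proof.** Here $\alpha=0$ and $G=1/m$, so $\varepsilon(t+1)\le(1-c)\varepsilon(t)+N^{2t+1}/m$. Hence $\varepsilon(t)\le\frac12(1-c)^t+N^{2t}/m$. Take $t=\lfloor\log m/(4\log N)\rfloor$, and recall that $\varepsilon$ is nonincreasing. □

### 3.4. When influence does not vanish

We do not claim that vanishing influence is necessary in every society. It cannot, however, be dropped from Theorem 1, nor replaced by a small bound on influence that is independent of the signals.

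Call the environment *symmetric* if $w=1/2$, $\delta<1$, and each signal lies in $\{a,b\}$ and equals $\theta$ with probability $(1+\delta)/2$.

**Theorem 2.** *Suppose all contacts belong to the preceding generation.*

(a) *Assume that generations have bounded size, that signal likelihood ratios are uniformly bounded away from $0$ and $\infty$, and that each founder makes each choice with positive probability in each state. Then under either observation structure, every equilibrium has $\inf_T\varepsilon(T)>0$.*

(b) *In the symmetric environment, let each founder follow one signal, and let later agents see only the composition of a sample of size two. Suppose each generation contains a "celebrity" whom every draw in the next generation selects with probability at least $\delta$. Then there is an equilibrium in which the error probabilities of all sufficiently late agents are bounded away from zero.*

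**Proof.** See Appendix A. □

In part (b) the generations may be infinite. If nobody is drawn with probability above $\delta$, then $G(t,T)\le\delta$ for all $t<T$.

## 4. Observed neighbors

### 4.1. Efficiency on every infinite network

An agent who knows which neighbor made which choice can confine her attention to two of them. This lets us work along a single path and ignore the rest of the network. Let $R(v)$ be the supremum of the distances from $v$ to other sites. On an infinite network, $R(v)=\infty$.

**Theorem 3.** *There is a constant $C$, depending only on $\beta,\delta,w$, such that with observed neighbors the following hold on every network and in every equilibrium.*

(a) *For all $v$ and $t\ge1$,*

$$e(v,t)\le C\min\{t,R(v)\}^{-\delta/8}.$$

*In particular, $\varepsilon(t)\le Ct^{-\delta/8}$ on every infinite network.*

(b) *Suppose there are $n<\infty$ sites, and either every site has a loop or all degrees are at most $\log n$. Then $\varepsilon(n)\le C(\log n)^{-\delta/9}$.*

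(c) *If the network is infinite and every site has a loop, then almost surely only finitely many mistakes are made at each site.*

**Proof.** (a) Fix an integer $T\ge1$ with $6T\le\min\{t,R(v)\}$, and a shortest path $v=v_0,v_1,\dots,v_{6T}$. For $0\le s\le T$ put

$$I_s=\{s,\dots,6T-s\},\qquad S_s=\sum_{k\in I_s}e(v_k,s),\qquad h_s(k)=\Pr\big(\sigma(v_{k-1},s)\ne\sigma(v_{k+1},s)\big).$$

Let $s<T$. Apply Lemma 1 to agent $(v_k,s+1)$ and her two neighbors on the path, and sum over $k\in I_{s+1}$. This gives

$$S_{s+1}\le S_s-\frac\delta4\sum_{k\in I_{s+1}}h_s(k). \tag{4.1}$$

Suppose all date-$s$ error probabilities on the path are at most $(1-\kappa)w$. A date-$s$ choice depends only on $\theta$ and on the variables $\xi$ at sites within distance $s$. The path is a shortest one, so the date-$s$ choices at $v_k$ and $v_{k+2s+2}$ are independent given $\theta$. If they differ, then so do two consecutive terms in the sequence of choices at $v_k,v_{k+2},\dots,v_{k+2s+2}$. By Lemma 2(b),

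$$\sum_{r=0}^{s}h_s(k+2r+1)\ge\kappa\big[e(v_k,s)+e(v_{k+2s+2},s)\big].$$

Sum this over all $k$ such that $k$ and $k+2s+2$ both lie in $I_s$. On the left, only indices in $I_{s+1}$ occur, each at most $s+1$ times. On the right, every index in $I_s$ occurs at least once, because $|I_s|\ge4s+4$. So the sum in (4.1) is at least $\kappa S_s/(s+1)$, and

$$S_{s+1}\le\Big(1-\frac{\kappa\delta}{4(s+1)}\Big)S_s. \tag{4.2}$$

The set $I_T$ contains at least $2T$ indices of each parity. Choose $k\in I_T$ with the parity of $t-T$ and with $e(v_k,T)\le S_T/(2T)$. Since $k\le5T\le t-T$, there is a walk of length exactly $t-T$ from $v$ to $v_k$. Each agent along it can copy the next, so $e(v,t)\le S_T/(2T)$. Note also that $S_0\le(6T+1)/2\le4T$.

By Lemma 2(a), we may always take $\kappa=\beta$ in (4.2). This gives

$$e(v,t)\le2(T+1)^{-\beta\delta/4}.$$

Hence there is an integer $t_0$, depending only on $\beta,\delta,w$, such that $e(u,s)\le w/2$ whenever $\min\{s,R(u)\}\ge t_0$.

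If $T\ge t_0$, every site on our path has $R(v_k)\ge3T\ge t_0$. We may then take $\kappa=1/2$ for $t_0\le s<T$, and obtain

$$e(v,t)\le2\Big(\frac{t_0+1}{T+1}\Big)^{\delta/8}.$$

This bound is trivial for $0\le T<t_0$. Setting $T=\lfloor\min\{t,R(v)\}/6\rfloor$ proves (a).

(b) By enlarging $C$ we may assume that $n$ is large. If all degrees are at most $\log n$, then $n\le(\log n)^{R(v)+1}$. So $R(v)+1\ge\log n/\log\log n$, and (a) applies.

Otherwise every site has a loop, and some date-1 agent sees more than $\log n$ founders. By Assumption 2, a founder's error probabilities in the two states sum to at most $1-\beta$. Her probability of choosing $a$ is therefore higher in state $a$ than in state $b$ by at least $\beta$. The date-1 agent can compare the number of $a$'s she sees with the midpoint of its two expected values. By Hoeffding's inequality, this test errs with probability at most $n^{-\beta^2/2}$. By copying along links and loops, every agent of date at least $n$ does as well.

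(c) Let $u\ne v$ be neighbors, and let $h_t(u,v)$ be the probability that their date-$t$ choices differ. Both of their successors see both choices, so Lemma 1 gives

$$e(u,t+1)+e(v,t+1)\le e(u,t)+e(v,t)-\tfrac\delta2h_t(u,v).$$

Thus $\sum_th_t(u,v)<\infty$ for every link.

Let $B_t$ be the event that all neighbors of $u$ and of $v$ are right at date $t$. Given $\theta$ and $B_t$, the choices at $u$ and $v$ at date $t+1$ are independent. By (a), for large $t$ the choice at $u$ is right with conditional probability at least $1/2$. For such $t$,

$$\Pr(B_t,\ \sigma(v,t+1)\ne\theta)\le2h_{t+1}(u,v).$$

If instead $v$ is right at date $t$ and $B_t$ fails, there is disagreement at date $t$ across one of the finitely many links at $u$ or $v$. So the probabilities that $v$ passes from right to wrong are summable over $t$, and almost surely this happens only finitely often. Since $e(v,t)\to0$, almost surely $v$ is right infinitely often. It is therefore right from some date on. □

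Together with Theorem 2(a), this settles which networks learn when signals are bounded and founders are fallible: with observed neighbors, $\varepsilon(t)\to0$ if and only if the network is infinite.

### 4.2. The worst-case speed of learning

The proof of Theorem 3(a) discards everything outside one path, so one might expect its bounds to be far from the truth. In the worst case they are correct, apart from the numerical constants in the exponents.

**Theorem 4.** *Consider observed neighbors in the symmetric environment with $\delta\le1/2$. There is a constant $c_0>0$ such that each of the following holds in every equilibrium, for suitable founders of unequal accuracy who satisfy Assumption 2 with $\beta=\delta$.*

(a) *On the half-line, the end site $v$ has $e(v,t)\ge c_0t^{-5\delta}$ at every even date $t\ge2$.*

(b) *For infinitely many $n$, there is a tree with $n$ sites and degrees at most three on which every site has $e(v,t)\ge c_0(\log n)^{-10\delta}$ at every second date.*

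**Proof.** See Appendix A. □

These networks have no loops. At the dates in question, each agent repeats the choice of the best-informed founder whose choice could have reached her, and ignores her own signal.

## 5. Related work

The comparison with copying in Lemma 1 is a quantitative form of the argument of Banerjee and Fudenberg (2004), who also identified mixed samples as the way new information enters. In their continuum, the frequency of mixed samples is determined by the popularity of the two choices. The contribution here is to bound that frequency from below when choices are correlated in a way that we cannot compute.

In the sequential models of Banerjee (1992), Bikhchandani et al. (1992), and Smith and Sørensen (2000), agents see the whole history, and bounded signals allow wrong herds. Acemoglu et al. (2011) use the comparison with copying to characterize the networks that learn from unbounded signals. For bounded signals, Sugano (2026) and Chen (2026) construct special deterministic networks on which agents learn. Chen's has bounded neighborhoods, and also uses disagreement within a pair to improve on a predecessor. Arieli and Mueller-Frank (2019) obtain approximate learning on random lattices in which agents see everyone they can reach. Our results apply to whole classes of networks that were not designed for the purpose. On the other hand, they need many founders and concern only late generations, so they do not imply those of Sugano or Chen.

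The proof of Theorem 2(a) follows an argument of Acemoglu et al. Chen shows that this argument fails in general, because a unanimous history can have probability zero. Bounded generations exclude that possibility.

The closest results on general networks concern long-lived agents. Bala and Goyal (1998) let agents observe their neighbors' outcomes indefinitely, and the celebrity of Theorem 2(b) is a relative of their royal family. Mossel et al. (2014) prove that myopic Bayesian agents with nonatomic private beliefs learn on large connected undirected networks, and Mossel et al. (2015) treat forward-looking agents. The idea of setting local agreement against the independence of distant agents is theirs. Their agents remember everything they have seen, so beliefs are martingales, and the proofs use compactness. Our agents see a few binary choices once, and may be indifferent. For observed neighbors we also determine the order of the worst-case exponent.

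Dasaratha and He (2019) and Dasaratha et al. (2023) study generations on networks with Gaussian signals and actions that reveal beliefs. Guarino and Ianni (2010) study agents on a line who revise binary choices, and find that some can remain wrong forever. Rahimian and Jadbabaie (2016) consider agents without recall whose inferences ignore the history behind their neighbors' actions.

Three other ideas are borrowed. Vanishing influence is a uniform, dynamic version of the condition that Golub and Jackson (2010) give for naive averaging to be accurate. Tracing opinions back along random walks is the standard method for the voter model (Holley and Liggett, 1975). The ranks in the proof of Theorem 4 form a unique-maximum coloring, of the kind used by Even et al. (2003).

## 6. Concluding remarks

Under our assumptions, efficient word-of-mouth learning does not need representative samples. When agents see each of their neighbors, any infinite connected undirected network will do. When they sample at random, it is enough that they hear from two people, that transmission is gradual, and that influence vanishes.

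Several questions remain. Independence of the founders cannot simply be dropped: if signals are bounded and all founders follow one sufficiently accurate but fallible public report, everyone will copy it forever. It would be useful to know how much correlation can be tolerated. The factor $N^{2t+1}$ makes the rate implied by Theorem 1 very slow on networks, and we do not know whether anonymous local sampling on infinite networks of bounded degree always achieves a polynomial rate. Finally, our slow examples use unequally informed founders and have no loops. Learning may be faster with identical founders, or when agents also see their own predecessors.

## Appendix A

**Proof of Lemma 3.** Let $f_l(u)$ be the probability that the walk is at $u$ after $l$ steps, divided by $\deg(u)$. Then $f_{l+1}(u)$ is the average of $f_l$ over the neighbors of $u$, so $\max f_l$ is nonincreasing. Put $Q_l=\sum_u\deg(u)f_l(u)^2$. We have $Q_0\le1$ and

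$$Q_l-Q_{l+1}=\sum_u\frac1{\deg(u)}\sum_{\{x,y\}}\big(f_l(x)-f_l(y)\big)^2,$$

where the inner sum is over unordered pairs of neighbors of $u$. For some $l<k$ this difference is at most $1/k$. For that $l$, $|f_l(x)-f_l(y)|\le\sqrt{K/k}$ whenever $x$ and $y$ have a common neighbor.

Let $x$ maximize $f_l$. Every site either can be reached from $x$ by a walk of even length or is adjacent to one that can. So at least $n/(K+1)$ sites can be reached in this way, and at least $r$ of them within $2r$ steps. At each of these $r$ sites, $f_l\ge f_l(x)-r\sqrt{K/k}$. Since $\sum_uf_l(u)\le1$,

$$\max f_k\le f_l(x)\le1/r+r\sqrt{K/k}.$$

Multiplying by $K$ completes the proof. □

**Proof of Theorem 2.** (a) Let generations have at most $m$ members, and suppose $\varepsilon(t)\to0$. Any fixed nonempty set of agents from one generation of date at least $t$ is unanimous for $a$ with probability at least $1-m\varepsilon(t)/w$ in state $a$, and at most $\varepsilon(t)/w$ in state $b$. For large $t$, the ratio of these bounds outweighs the prior and every signal. Every agent after date $t$ who sees only $a$'s then chooses $a$.

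For large $t$, generation $t$ is unanimous for $a$ with positive probability in state $a$. The assumptions on founders and signals imply that the same finite histories have positive probability in both states. So this unanimity also has positive probability in state $b$. It then lasts forever, which contradicts $\varepsilon(t)\to0$.

(b) Let each agent copy a unanimous sample and follow her signal otherwise. Under this rule, $e(i)=\bar e-\frac\delta2D(i)$, where $\bar e=\sum_jP(i,j)e(j)$. By induction, all error probabilities are at most $(1-\delta)/2$. By symmetry, a mixed sample is uninformative. A unanimous sample is right with odds

$$\frac{1-\bar e-D(i)/2}{\bar e-D(i)/2}\ge\frac{1-\bar e}{\bar e}\ge\frac{1+\delta}{1-\delta}.$$

So the rule is an equilibrium.

Fix $\theta$. Consider a modified process in which each celebrity is always reported to have chosen wrongly. Let $r_t$ be the supremum, over agents of date $t$, of the probability that the rule prescribes the right choice in this process. Each draw at date $t$ reports the right choice with probability at most $(1-\delta)r_{t-1}$. The rule is right with probability

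$$\Pr(\text{both draws right})+\tfrac{1+\delta}2\Pr(\text{exactly one right})\le(1+\delta)\Pr(\text{first draw right}).$$

Hence $r_t\le(1-\delta^2)^t$. Choose $t_0$ with $\sum_{t>t_0}r_t\le1/2$.

Let $E_1$ be the event that the founding celebrity is wrong and that each celebrity of dates $1,\dots,t_0$ draws the preceding celebrity twice. It has probability at least $\delta^{2t_0}(1-\delta)/2$. Let $E_2$ be the event that, in the modified process, the rule prescribes the wrong choice for every later celebrity. It has probability at least $1/2$.

The two events are independent, because $E_2$ does not involve the variables $\xi$ of the celebrities up to date $t_0$. On $E_1\cap E_2$ every celebrity is in fact wrong, and the two processes coincide. Therefore

$$e(i)\ge\delta^{2t_0}(1-\delta)/4-(1-\delta^2)^{d(i)}.\qquad\square$$

**Proof of Theorem 4.** *Ranks.* Write a positive integer as $m=5^ku$, with $u$ not divisible by 5. Give it rank $\rho(m)=3k+h$, where $h=3,1,2,1$ according as $u\equiv1,2,3,4\pmod 5$.

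For part (b), fix $J\ge1$, use only the integers $0\le m<5^J$, and put $\rho(0)=3J+1$, which exceeds every other rank. Call such an integer *marked* if all its base-5 digits are 0 or 1. There are $2^J$ marked integers. The ranks have two properties.

(i) *Between two integers of equal rank lies one of higher rank.* The two integers have the same $k$. Either a multiple of $5^{k+1}$ lies between them, or their values of $u$ are $5j+2$ and $5j+4$ for some $j$. In the second case their midpoint has higher rank.

(ii) *If $p$ is marked and $m>p$, there is an $m'\le p$ with $p-m'<m-p$ and $\rho(m')>\rho(m)$.* Write $m=5^ku$ as above, and let $p_k$ be $p$ rounded down to a multiple of $5^k$. Then $p-p_k<5^k/4$, while $m\ge p_k+5^k$. Also $\rho(p_k)\ge3k+3$. So $m'=p_k$ works, unless $m$ and $p$ both have digit 1 in place $k$. In that case $m\ge p_k+5^{k+1}$, and $m'=p_{k+1}$ works.

*The networks.* For (b), take the rooted tree with depths $0,\dots,2(5^J-1)$ in which a site has two children if its depth is $2p$ with $p$ marked. Every other site above the bottom has one child. This tree has $n\ge2^{2^J}$ sites. For (a), label the sites of the half-line by depths $2,3,4,\dots$.

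In both cases, a founder at depth $2m$ has rank $\rho(m)$, and a founder at odd depth has rank 1. A founder of rank $\rho$ errs with probability $1/(1+\exp(L\rho))$ in each state, independently of the others, where

$$L=\tfrac{10}3\,\delta\log2>2\delta\log3\ge\log\frac{1+\delta}{1-\delta}.$$

Her choice thus has log-likelihood ratio $\pm L\rho$, and one unit of rank outweighs a private signal. Assumption 2 holds with $\beta=\delta$.

*Leaders.* Consider the agents $(v,t)$ for whom $t$ plus the depth of $v$ is even. They observe only one another. Let $W(v,t)$ be the set of founders at even depth within distance $t$ of $v$. For $t\ge1$, this is the union of the sets $W(u,t-1)$ over the neighbors $u$ of $v$.

The set $W(v,t)$ has a unique founder of highest rank, whom we call the *leader* of $(v,t)$. For suppose there were two. If they have different depths, then (i) gives a contradiction, since the depths in a ball form an interval.

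If both have depth $2m$, let $z$ be their last common ancestor. It has depth $2p$ for some marked $p<m$. At least one of the two is reached from $v$ through $z$, so $t\ge\operatorname{dist}(v,z)+2(m-p)$. By (ii), $W(v,t)$ then contains a founder of higher rank on the path from $z$ to the root, which is again a contradiction.

Next, the contacts of any of these agents have at most two distinct leaders. We need only check a site $z$ with two children, at depth $2p$. Let $u$ be a child, and suppose the leader of $(u,t-1)$ lies strictly below $z$, at depth $2m$. Then $t-1\ge2(m-p)-1$. Take $m'$ from (ii). The founder at depth $2m'$ on the path from $z$ to the root has higher rank, and her distance from $u$ is $2(p-m')+1\le t-1$. This is impossible.

So neither child's leader lies strictly below $z$. Every other founder is equally far from the two children, and hence the children have the same leader.

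*Equilibrium.* By induction on $t$, each of these agents makes the same choice as her leader. Indeed, she sees the choices of at most two founders, and she knows which founders they are. One is her leader. The other, if there is one, has strictly lower rank. The net log-likelihood ratio in favor of her leader's choice is therefore at least $L$, and no signal can offset it.

An agent whose leader has rank $\rho$ thus errs with probability at least $\frac12\exp(-L\rho)$. At the end of the half-line, at an even date $t\ge2$, the leader has depth $2m$ with $m\le1+t/2\le t$. Her rank is at most $3\log_5t+3$. Since $3L/\log5<5\delta$, part (a) follows.

On the tree all ranks are at most $3J+1$, and

$$\exp(-3LJ)=(2^J)^{-10\delta}\ge(\log_2n)^{-10\delta}.$$

This proves (b). □
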